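# Sharp Overfitting Thresholds for Self-Guided Deep Image Prior at Any Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep image prior (DIP) fits an untrained network to one set of measurements and overfits unless training is stopped early. Self-guided DIP also optimizes the network input, perturbs it with strong noise, and adds a denoising penalty. We determine when this objective overfits, simultaneously for all convolutional networks with a given receptive field, with no kernel approximation and no limit on width or depth. For denoising at noise level $\nu$, with a penalty weight $\alpha$ that is not too small, the critical level of injected noise is exactly $\nu(1+\sqrt{1+1/\alpha})$ for small receptive fields, and an explicit multiple of this for large ones. Above the threshold, the training loss controls the true error of every network and every input. Below it, we compute the exact limiting error of global minimizers on images of low complexity. We also prove recovery guarantees for inpainting, magnetic resonance imaging (MRI) and compressed sensing, under a noise condition that is sharp for inpainting. In particular, self-guided DIP recovers images on which DIP with any fixed kernel fails.

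## I. Introduction

Denoising, inpainting and accelerated MRI all require an image to be estimated from corrupted or incomplete data. Trained networks do this well, but suitable training sets are often unavailable. The deep image prior [2] avoids them by fitting a convolutional neural network (CNN) directly to the measurements. Its main weakness is that a large network eventually reproduces the measurement noise and places spurious content in the null space of the forward operator.

Existing theory deals with this weakness in two ways. One restricts the network to have few parameters [3], [4]. The other keeps it in the kernel regime, where training acts as a linear filter and noise is controlled by early stopping [5]–[7]. Stopping rules remain an active subject [8].

Liang, Bell, Qu, Wang and Ravishankar [1] proposed a different remedy, called self-guided DIP. The input is optimized together with the weights, fresh noise is added to it at each step, and the averaged output is encouraged to match the unperturbed input. They reported almost no overfitting, accuracy above that of supervised networks, and the best results when the injected noise was large. Their theorems concern ordinary DIP with a fixed kernel, and they left the analysis of self-guidance open. The method appears in recent surveys [9], [10], but we know of no guarantee for it.

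It is not obvious that a guarantee can exist, since the input alone has one free parameter per pixel. We show that the injected noise limits how much the input can tell the network about the measurements. The same noise prevents a local network from memorizing, however many weights it has. These two limits can be computed, and they locate the onset of overfitting.

Several earlier results are close to ours. Zafari, Chen and Jalali [11] bound the error of a compression-based denoiser when the code is fixed in advance, whereas our network is fitted to the measurements. Universal compressed sensing [12] learns a model from the measurements through an explicit entropy penalty. The link between the risk of a given denoiser and compressed sensing goes back to [13], [14]. Optimal local networks were identified with patch regression in [15], [16]. For diffusion models on a given training set, memorization begins when a mutual information exceeds the logarithm of the number of examples [17], [18]. Our parameter $\tau$ below expresses that criterion, but here the optimizer chooses the examples after seeing the data, so a uniform bound is needed.

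Our tools include the PAC-Bayesian argument with Gaussian perturbations [19], the subsampling argument of channel resolvability [20], and random spherical codes [21]. The denoising problem resembles Witsenhausen's counterexample [22]. The idea of comparing a quantization strategy with a rate–distortion bound comes from work on its vector form [23]. For the self-guided objective, the two bounds turn out to coincide.

### A. Contributions

- We find the critical level of injected noise for denoising. Above it, the loss determines the error up to constant factors, uniformly over all networks and inputs.
- Below the critical level, we compute the exact error of global minimizers. Overfitting sets in continuously for small receptive fields and abruptly for large ones.
- We prove recovery guarantees for undersampled measurements and separate self-guided DIP from the entire kernel regime. These results also explain the benefit of averaging the outputs inside the norm.

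### B. Organization

Section II defines the objective. Section III treats denoising, and Section IV treats undersampled measurements. Sections V and VI discuss the scope of the results and conclude. The proofs are in the appendices.

## II. Self-Guided DIP Based Image Reconstruction

### A. Image Reconstruction Problem

Images are real arrays on a periodic $\sqrt q\times\sqrt q$ grid. A deterministic image $x\in[-1,1]^q$ is observed as

$$y=Ax+n,\qquad n\sim\mathcal N(0,\nu^2I),$$

with $n$ independent of $A$. A complex measurement counts as two real ones. We write $|v|$ for the Euclidean norm and use the per-pixel quantities $\|v\|^2=|v|^2/q$ and $\langle u,v\rangle=u^Tv/q$, also for measurement vectors.

### B. The Self-Guided Objective

Let $P_iu\in\mathbb R^k$ be the patch of side $2w+1$ centered at pixel $i$, so that $k=(2w+1)^2$. A *network* is any map

$$f_\phi(u)_i=\phi(P_iu),\qquad \phi:\mathbb R^k\to\mathbb R\ \text{ Borel}.$$

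This includes every stride-one CNN with pointwise activations and this receptive field.

Let $\eta,\eta_1,\eta_2,\dots$ be independent $\mathcal N(0,\sigma_q^2I)$ vectors. A *state* is a pair $(\phi,z)$ for which $f_\phi(z+\eta)$ is square integrable. Its reconstruction and the corresponding sample average are

$$\hat x=\mathbb E_\eta f_\phi(z+\eta),\qquad \hat x_N=\frac1N\sum_{j=1}^Nf_\phi(z+\eta_j).$$

With Gaussian perturbations, the algorithm of [1] takes stochastic gradient steps in both the network and the input on

$$\mathcal L(\phi,z)=\mathbb E_\eta\|A\hat x_N-y\|^2+\alpha\,\mathbb E_\eta\|\hat x_N-z\|^2,\tag{1}$$

where $\alpha>0$. The experiments there use $N=4$. It matters that $N$ is finite. With exact expectations inside the norms, the penalty vanishes on autoencoders [1], so the identity network and any solution of $Az=y$ have zero loss.

Let $\mathcal E$ denote (1) with $y$ replaced by $Ax$. Then

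$$\mathcal L-\|n\|^2=\mathcal E-2\langle n,A(\hat x-x)\rangle.\tag{2}$$

Our benchmark is the *oracle risk*

$$R(x)=\inf_\phi\ \mathbb E_\eta\|\hat x_N-x\|^2\quad\text{at } z=x.$$

It is the denoising error of the best network trained with supervision on the true image.

### C. Asymptotic Setting

We let $q\to\infty$ with $k=q^{o(1)}$. The parameters $\alpha,N,\nu$ are fixed, except in Theorem 4. Define $\tau_q$ by

$$\frac k2\log\Big(1+\frac{\tau_q^2}{\sigma_q^2}\Big)=\log q.\tag{3}$$

Thus $\tau_q$ is the input amplitude at which a noisy patch can carry enough information to identify its own position. We assume

$$\sigma_q\to\sigma\in(0,\infty],\qquad \tau_q\to\tau\in(0,\infty],$$

and set $1/\infty=0$. "With high probability" means with probability tending to one, and $o_P(1)$ tends to zero in probability. A *minimizer* is a sequence of states whose loss is within $o(1)$ of the infimum.

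One-hidden-layer ReLU networks are dense in $L^2$ of any finite measure on $\mathbb R^k$ [24]. The infimum of (1) is therefore unchanged if we allow only ReLU CNNs of unrestricted width.

We call $x$ *repetitive* if, for each $\epsilon>0$, its patches can be covered by $q^{o(1)}$ Euclidean balls of radius $\epsilon\sqrt k$. Every image is repetitive when $k=o(\log q)$. We call $x$ *simple* if $k\to\infty$ and its number $m$ of distinct patches satisfies $\log m=o(\min\{k,\log q\})$. Simple images are repetitive.

## III. Overfitting Analysis for Image Denoising

In this section $A=I$ and $n=\nu g$, where $\nu>0$ and $g$ is standard Gaussian. Put

$$\beta=\frac{\alpha}{1+\alpha},\qquad \sigma_*=\nu\Big(1+\sqrt{1+1/\alpha}\Big).$$

### A. The Critical Noise Level

**Theorem 1.** *Let $\alpha\ge (N-1)^2/(2N-1)$.*

*(a) Suppose that $x$ is repetitive and $\kappa:=\sigma_*\sqrt{\sigma^{-2}+\tau^{-2}}<1$. For each $\epsilon>0$, with high probability all states satisfy*

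$$\big|\mathcal L-\|n\|^2-\mathcal E\big|\le(\kappa+\epsilon)\,\mathcal E+\epsilon.\tag{4}$$

*Every minimizer satisfies*

$$\|\hat x-x\|^2\le\frac{1+\alpha}{1-\kappa}\,R(x)+o_P(1).\tag{5}$$

*(b) Suppose that $x$ is simple and $\min\{\sigma,\tau\}<\infty$. Then $R(x)\to0$. However, if $\min\{\sigma,\tau\}<\sigma_*$, then with high probability the error of every minimizer is bounded away from zero.*

The condition on $\alpha$ is void for $N=1$ and reads $\alpha\ge9/7$ for $N=4$. The critical level of injected noise is therefore

$$\sigma_*\quad\text{if } k\ll\log q,\qquad\qquad \sigma_*\sqrt{\frac{k}{2\log q}}\quad\text{if } k\gg\log q.$$

When $k$ is of order $\log q$, the theorem locates it within a factor of $\sqrt2$.

Inequality (4) holds for all states at once, so it applies along the path of any optimizer. Any decrease of the loss, however long it continues, multiplies $\mathcal E$ by at most $(1+\kappa)/(1-\kappa)$, up to the terms in $\epsilon$. Since $\mathcal E\ge\|\hat x-x\|^2$, no stopping rule is needed to preserve this error bound.

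### B. The Exact Error Below the Threshold

**Theorem 2.** *Let $x$ be simple and $\alpha>N-1$. For every minimizer, the following limits hold in probability.*

*(a) If $\tau=\infty$ and $\sigma<\sigma_*$, then*

$$\|\hat x-x\|^2\to\Big(1-\frac{\sigma^2}{s^2}\Big)\big(\beta s+(1-\beta)\nu\big)^2,$$

*where $s$ is the unique maximizer on $(\sigma,\sigma_*)$ of $(1-\sigma^2/s^2)\big(\nu^2-\beta(s-\nu)^2\big)$.*

*(b) If $\sigma=\infty$ and $\tau<\sigma_*$, then*

$$\|\hat x-x\|^2\to\big(\nu+\beta(\tau-\nu)_+\big)^2.$$

Case (a) describes small receptive fields. The error tends to $\nu^2$ as $\sigma\downarrow0$ and to zero as $\sigma\uparrow\sigma_*$. Case (b) describes large receptive fields. The reconstruction is no better than the noisy image for all $\tau<\sigma_*$, and its error then drops to zero.

### C. Understanding the Threshold

For any state, write

$$F=\|\hat x-x\|,\quad Z=\|z-x\|,\quad V=\mathbb E_\eta\|f_\phi(z+\eta)-\hat x\|^2,\quad W=\sqrt{F^2+V}.$$

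Both theorems rest on a limit on how well a network can correlate with the measurement noise.

**Proposition 1.** *Let $x$ be repetitive and $\epsilon>0$. With high probability all states satisfy*

$$|\langle g,\hat x-x\rangle|\le\vartheta(Z)\,W+\epsilon(1+Z^2+W^2),$$

*where*

$$\vartheta(Z)=\min\{1,\sqrt{\Gamma(Z)}\},\qquad \Gamma(Z)=\frac{Z^2}{\sigma^2+Z^2}+\frac{Z^2}{\tau^2}.$$

Each term of $\Gamma$ corresponds to a way of overfitting. In the first, the input carries a compressed copy of the noise, which the network decodes. In the second, the input labels the positions, and the weights store the noise. Both can be realized.

**Proposition 2.** *Fix numbers $F\ge0$ and $Z>0$. Then*

$$\inf\mathcal L\le\nu^2+F^2-2\nu\theta F+\alpha(F-Z)^2+o_P(1)$$

*in each of the following cases:*

*(a) $x$ is simple, $\sigma<\infty$ and $\theta=Z/\sqrt{\sigma^2+Z^2}$;*

*(b) $x$ is arbitrary, $Z>\tau$ and $\theta=1$.*

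Appendices B and C prove the propositions, and Appendix D derives the theorems from them.

## IV. Extending the Analysis to Undersampled Measurements

We now assume $\tau>1$ and allow any $x\in[-1,1]^q$. A state is *admissible* if $z\in[-1,1]^q$ and $|\phi|\le B$, where $1\le B\le q^{o(1)}$. In this section, minimizers and $R(x)$ refer to admissible states.

### A. Inpainting and MRI

Let $A=M\Psi$ with $\Psi$ unitary. The mask $M$ keeps each coefficient $\omega$ independently with probability $\delta_\omega\ge\delta$, where $\delta\in(0,1)$ is fixed. For a fixed $\rho>0$, we assume $|(\Psi x)_\omega|\le\rho$ whenever $\delta_\omega<1$, and we impose the same bound on admissible inputs.

For inpainting, $\Psi=I$ and this holds automatically with $\rho=1$. For single-coil MRI, $\Psi$ is the Fourier transform, and $\rho$ bounds the coefficients outside the fully sampled region.

**Theorem 3.** *(a) Fix $\sigma_0>0$ such that*

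$$\sigma_0^2\,\log\frac1{1-\delta}>2\rho^2.\tag{6}$$

*There is a constant $C=C(\alpha,N,\delta,\rho,\sigma_0)$ such that, if $\sigma_q\ge\max\{\sigma_0,C\nu\}$, then with high probability all admissible states satisfy*

$$\|\hat x-x\|^2\le C\,(\mathcal L-\|n\|^2)+o(1).\tag{7}$$

*Every minimizer has squared error at most $C(1+\alpha)R(x)+o_P(1)$.*

*(b) Consider noiseless inpainting of $x\equiv-1$, with $\delta_\omega\equiv\delta$ and $k\to\infty$. If $\sigma^2\log\frac1{1-\delta}<2$, then for every $C$ there is an $\epsilon>0$ such that, with high probability, some admissible state has $\|\hat x-x\|^2\ge C\mathcal L+\epsilon$.*

Thus (6) is sharp for inpainting. Even with noiseless data, the loss controls the error only if the injected noise is large enough relative to the range of the input. This agrees with the rule in [1] of scaling the perturbation by the largest input magnitude.

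### B. Comparison with the Kernel Regime

In the kernel regime of [1], the reconstruction at each iteration is an affine function of $y$.

**Corollary 1.** *Consider inpainting at any fixed rate $\delta\in(0,1)$ and any fixed noise level. Let $\sqrt q$ be a power of two, $k\to\infty$ and $k=o(\log q)$. There is a random image $x\in\{\pm1\}^q$ with the following properties.*

- *For every sufficiently large finite $\sigma$, the error of every minimizer of (1) tends to zero in probability.*
- *Every estimator $Ky+b$ with $(A,K,b)$ independent of $(x,n)$ has mean squared error at least $1-\delta$.*

Theorem 3 and the corollary are proved in Appendix E.

### C. Compressed Sensing and the Role of Averaging

Let $A\in\mathbb R^{p\times q}$, $p\le q$, be random. Assume that its operator norm is at most $q^{o(1)}$ with high probability and that

$$\mathbb P\Big(\big|\|Av\|^2-\|v\|^2\big|>\tfrac12\|v\|^2\Big)\le2e^{-\delta q}\quad\text{for every }v.\tag{8}$$

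Gaussian matrices with entry variance $1/p$ satisfy (8) with $\delta=p/(32q)$. For typical masks, normalized partial Fourier matrices with random column signs satisfy it with a polylogarithmic loss in $\delta$ [25].

**Theorem 4.** *Allow $N,\nu,\delta$ to depend on $q$, with $N,\sigma_q,1/\delta\le q^{o(1)}$. There are constants $C=C(\alpha)$ and $c>0$ such that, if $\sigma_q^2\ge C(1/\delta+N\nu^2)$, the following hold with high probability.*

- *Every admissible state with $N\mathcal L\le\delta\sigma_q^2/C$ satisfies $\|\hat x-x\|^2\le8(\mathcal L-\|n\|^2)+q^{-c}$.*
- *Some admissible state has $\mathcal L-\|n\|^2\le(\tfrac32+\alpha)R(x)+q^{-c}$.*

The constants no longer depend on $N$. To interpret this, put $\mathrm{df}=NR(x)/\sigma_q^2$. If some admissible network is unbiased at $x$, then $\mathrm{df}$ is at most its per-pixel variance divided by $\sigma_q^2$, for every $N$. For Gaussian matrices, the conditions

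$$p\gtrsim q\,(\mathrm{df}+\sigma_q^{-2}),\qquad N\nu^2\lesssim\sigma_q^2$$

give minimizers a squared error of $O(\sigma_q^2\,\mathrm{df}/N)+o_P(1)$. Strong noise provides stability, and averaging inside the norm restores accuracy. The proof is in Appendix F.

## V. Discussion of Results

Our results describe all states of low loss. They do not show that gradient descent or Adam reaches a global minimizer. They are also asymptotic, and the comparison of $k$ with $\log q$ may be inaccurate at ordinary image sizes. We have not treated uniform perturbations, Cartesian line masks, multiple coils, or networks with pooling or global normalization.

The results also mark what the objective cannot explain. If $\sigma$ is fixed and $k\gg\log q$, we may apply Proposition 2(b) to a smaller window with $F=Z=\nu$. It shows that minimizers return the noisy image. The good behavior of very deep U-Nets at moderate injected noise is therefore likely to depend on the optimizer as well.

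Two questions about the denoising threshold remain open: the factor $\sqrt2$ when $k$ is of order $\log q$, and the exact value when $\alpha<(N-1)^2/(2N-1)$.

## VI. Conclusions

The self-guided objective can prevent overfitting without early stopping and without any limit on the number of weights. Whether it does so depends on the injected noise and the receptive field, through explicit thresholds. With enough noise, its minimizers are within a constant factor of the risk of a denoiser trained on the true image, even when the measurements are undersampled.

## Appendix A: Auxiliary Lemmas

The exponent $c>0$ may decrease from line to line. We use the following bounds [26] for a chi-squared variable $Y$ with $d$ degrees of freedom:

$$\mathbb P(Y\ge d+2\sqrt{dt}+2t)\le e^{-t},\qquad \mathbb P(Y\le d-2\sqrt{dt})\le e^{-t}.\tag{9}$$

Let $\gamma_\xi$ be the density of $\mathcal N(\xi,\sigma_q^2I_k)$.

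**Lemma 1.** *Fix $0<b<\tau$. Let $\mathcal C$ be a union of $q^{o(1)}$ balls of radius $b\sqrt k$ with centers in $[-1,1]^k$. For large $q$, there is a family $\mathcal F$ of at most $\exp(q^{1-c})$ functions $\mathbb R^k\to[-1,1]$ with the following property. Given at most $q$ points $\xi_i\in\mathcal C$ and labels $a_i\in[-1,1]$, put*

$$\phi_a=\frac{\sum_ia_i\gamma_{\xi_i}}{\sum_i\gamma_{\xi_i}}.$$

*Then $q^{-1}\sum_i\int(\phi_a-\psi)^2\gamma_{\xi_i}\le q^{-c}$ for some $\psi\in\mathcal F$.*

*Proof.* Put $s^2=\sigma_q^2+b^2$ and $I_0=\frac k2\log(s^2/\sigma_q^2)$. Since $b<\tau$ and $\sigma_q$ is bounded below, (3) gives $I_0\le(1-3\epsilon)\log q$ for some fixed $\epsilon>0$. Let $Q$ be the average of the densities $\mathcal N(o,s^2I)$ over the centers $o$. There are at most $q^\epsilon$ centers.

If $|\xi-o|\le b\sqrt k$ and $u=\xi+\sigma_q\zeta$ with $\zeta$ standard Gaussian, then

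$$\log\frac{\gamma_\xi(u)}{Q(u)}\le\epsilon\log q+I_0+\frac{b^2}{2s^2}(k-|\zeta|^2)+\frac{\sigma_q}{s^2}(\xi-o)^T\zeta.$$

We have $kb^2/s^2\le2I_0\le2\log q$. By (9) and the Gaussian tail bound, the last two terms sum to at most $4\sqrt{t\log q}$ with probability at least $1-2e^{-t}$. Taking $t=\epsilon^2\log q/16$ gives

$$\int\gamma_\xi\,\mathbf 1\{\gamma_\xi>q^{1-\epsilon}Q\}\le2q^{-\epsilon^2/16}.\tag{10}$$

Write $\phi_a=G_1/G_0$, with numerator and denominator as in the statement. Keep each index independently with probability $q^{-\epsilon/2}$. Let $\tilde G_1,\tilde G_0$ be the sums over the kept indices, multiplied by $q^{\epsilon/2}$.

Split each $\gamma_{\xi_i}$ according to the event in (10). The parts where $\gamma_{\xi_i}\le q^{1-\epsilon}Q$ contribute pointwise variance at most $q^{1-\epsilon/2}QG_0$. Since $\int\sqrt{QG_0}\le\sqrt q$,

$$\mathbb E\int|\tilde G_j-G_j|\le q^{1-\epsilon/4}+4q^{1-\epsilon^2/16},\qquad j=0,1.$$

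By Markov's inequality, some subsample of size at most $3q^{1-\epsilon/2}$ makes both integrals $O(q^{1-\epsilon^2/16})$. Round its coordinates and labels toward zero to multiples of $q^{-2}$. This changes the integrals by $o(1)$.

Let $\mathcal F$ consist of the ratios $\psi=\tilde G_1/\tilde G_0$ over all possible rounded subsamples, with $\psi=0$ for the empty one. Then $\log|\mathcal F|=O(q^{1-\epsilon/2}k\log q)$. Finally,

$$(\phi_a-\psi)^2G_0\le2|G_1-\psi G_0|\le2|G_1-\tilde G_1|+2|G_0-\tilde G_0|,$$

and integration completes the proof. ∎

**Lemma 2.** *Let $\mathcal J$ be a fixed finite set. For $j\in\mathcal J$ and $u\in\mathbb R^q$, let $\Phi_j(u)$ be jointly measurable random variables with $\mathbb Ee^{\Phi_j(u)}\le1$. Fix $D\in(0,1]$. With probability at least $1-1/q$, all $j$ and $z$ satisfy*

$$\frac2q\,\mathbb E_\eta\Phi_j(z+\eta)\le\frac{DZ^2}{\sigma_q^2}+D-1-\log D+\frac{2\log(q|\mathcal J|)}q.$$

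*Proof.* Let $Q=\mathcal N(x,\sigma_q^2I/D)$. By Markov's inequality, $\sum_j\int e^{\Phi_j}dQ\le q|\mathcal J|$ with the stated probability. Apply the inequality $\int\Phi_j\,dP\le \mathrm{KL}(P\|Q)+\log\int e^{\Phi_j}dQ$ with $P=\mathcal N(z,\sigma_q^2I)$. ∎

**Lemma 3.** *Let $\tau>1$. There is a family $\mathcal G$ of at most $\exp(q^{1-c})$ functions bounded by $B$ with the following property. For every admissible $(\phi,z)$, some $\psi\in\mathcal G$ satisfies, at the same input,*

$$\|\hat x_\psi-\hat x_\phi\|\le q^{-c},\qquad V_\psi\le V_\phi+q^{-c}.$$

*Proof.* Let $\mu=q^{-1}\sum_i\gamma_{P_iz}$. The map $T\psi=\hat x_\psi$ is a contraction from $L^2(\mu)$ to $(\mathbb R^q,\|\cdot\|)$. Its adjoint is $T^*a=\phi_a$, and $V_\psi=\|\psi\|_\mu^2-\|T\psi\|^2$.

Let $\phi'$ minimize $\|\psi\|_\mu^2+K\|T\psi-T\phi\|^2$ over $|\psi|\le B$. Comparison with $\phi$ gives

$$\|\phi'\|_\mu\le\|\phi\|_\mu,\qquad\|T\phi'-T\phi\|\le B/\sqrt K.$$

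The optimality condition says that $\phi'$ is $\phi_a$ clipped to $[-B,B]$, where $a=K(T\phi-T\phi')$. In particular $|a_i|\le2KB$.

Apply Lemma 1 to the ball of radius $\sqrt k$ about zero, and call its exponent $c_0$. Let $\mathcal G$ consist of the functions in $2KB\,\mathcal F$, clipped to $[-B,B]$. Some $\psi\in\mathcal G$ has $\|\psi-\phi'\|_\mu\le2KBq^{-c_0/2}$. Choosing $K=q^{c_0/4}$ gives both claims. ∎

**Lemma 4.** *Given a list of $m$ vectors and an observation of one of them in $\mathcal N(0,\sigma_q^2I)$ noise, the nearest vector in the list has expected squared Euclidean error $O(\sigma_q^2\log 2m)$. If $x$ has $m$ distinct patches, then $R(x)=O(\sigma_q^2k^{-1}\log2m)$, even with $|\phi|\le1$.*

*Proof.* If $\xi'\ne\xi$ is selected, then $|\xi'-\xi|\le2\eta^T(\xi'-\xi)/|\xi'-\xi|$. This is at most twice the maximum of $m$ centered Gaussians of variance $\sigma_q^2$, which gives the first claim.

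Apply this estimator to every square of side $w+1$, using the list of such squares in $x$. At each pixel, average the $(w+1)^2$ estimates that cover it. The result is a network, and Jensen's inequality gives the second claim. ∎

## Appendix B: Proof of Proposition 1

Fix $t>0$, $D\in(0,1]$ and a small $\epsilon>0$. Put $X=\langle g,\hat x-x\rangle$ and $h=z-x$.

*Step 1: pixels that might be memorized.* Fix $\ell\ge\epsilon^{-2}$, and partition the grid into rectangular cells with sides between $\ell$ and $2\ell$. There are at most $2^{\epsilon^4q}$ unions of cells. By (9), with high probability every such union $S$ satisfies

$$q^{-1}\sum_{i\in S}g_i^2\le|S|/q+O(\epsilon^2).\tag{11}$$

Given a state and $b<\tau$, let $S$ be the union of the cells containing a pixel $i$ with $|P_ih|^2>kb^2$. Around each pixel of $S$, the window of area $k'=(2w+4\ell+1)^2$ contains more than $kb^2$ of the energy of $h$. Hence $|S|/q\le k'Z^2/(kb^2)$.

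If $\tau<\infty$, then $k\to\infty$ and $k'/k\to1$, and we take $b$ close to $\tau$. If $\tau=\infty$, we use $k'/k\le(4\ell+1)^2$ and take $b$ large. In both cases

$$|S|/q\le(\tau^{-2}+\epsilon^2)Z^2.\tag{12}$$

*Step 2: the remaining pixels.* Since $x$ is repetitive, the patches $P_iz$ with $i\notin S$ lie in a fixed set $\mathcal C$ of the kind in Lemma 1, with a slightly larger $b$. Put $a_i=x_i+g_i/t$. With high probability $|a_i|\le\Lambda:=1+2\sqrt{\log q}/t$ for all $i$.

The function $\phi_a$ built from the indices outside $S$ minimizes

$$\psi\mapsto\sum_{i\notin S}\int(a_i-\psi)^2\gamma_{P_iz},$$

and the excess at any $\psi$ is $\sum_{i\notin S}\int(\phi_a-\psi)^2\gamma_{P_iz}$. By Lemma 1, some $\psi\in\Lambda\mathcal F$ therefore does as well as $\phi$, up to $\Lambda^2q^{1-c}$.

Let $v(u)$ equal $f_\psi(u)-x$ outside $S$ and zero on $S$. Since $g_i-t(\psi-x_i)=t(a_i-\psi)$, we obtain

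$$\mathbb E_\eta\|g-tv(z+\eta)\|^2\le\|g\|^2-2tX+t^2W^2+q^{-1}\sum_{i\in S}g_i^2+o(1).\tag{13}$$

*Step 3: change of measure.* The maps $v$ range over a deterministic family of size at most $2^{\epsilon^4q}|\mathcal F|$. For each of them, put

$$\Phi(u)=\frac{|g|^2}2-\frac{|g-tv(u)|^2}{2D}-\frac q2\log D.$$

Then $e^{\Phi(u)}$ is a likelihood ratio in $g$ and has mean one. Lemma 2 and $\|g\|^2\to1$ show that the left side of (13) is at least

$$1-(1-D)^2-D^2Z^2/\sigma_q^2-O(\epsilon^2).$$

Together with (11) and (12), this gives, with high probability and for all states,

$$2tX\le t^2W^2+(1-D)^2+\frac{D^2Z^2}{\sigma^2}+\frac{Z^2}{\tau^2}+O(\epsilon^2)(1+Z^2).\tag{14}$$

The implied constant does not depend on $t$, $D$ or $\epsilon$.

*Step 4: optimization.* We have

$$(1-D)^2+\frac{D^2Z^2}{\sigma^2}=\frac{Z^2}{\sigma^2+Z^2}+\Big(1+\frac{Z^2}{\sigma^2}\Big)(D-D_*)^2,\qquad D_*=\frac1{1+Z^2/\sigma^2}.$$

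Apply (14) simultaneously for $D$ in a finite $\epsilon$-net of $(0,1]$ and for $t$ in a geometric grid from $\epsilon$ to $1/\epsilon$ of ratio at most $1+\epsilon$. Each such $t$ satisfies

$$X\le\tfrac12\big(tW^2+\Gamma(Z)/t\big)+O(\epsilon)(1+Z^2).$$

The minimum of the first term over the grid is at most $W\sqrt{\Gamma(Z)}+\epsilon(W^2+\Gamma(Z))$, and $\Gamma(Z)=O(Z^2)$. The same argument applies to $-g$. Combining this with $|X|\le\|g\|W$ and rescaling $\epsilon$ proves the proposition. ∎

## Appendix C: Proof of Proposition 2

It suffices to construct a vector $e$ and a state such that, in probability,

$$\|e\|\to1,\qquad\|z-x-Ze\|\to0,\qquad\mathbb E_\eta\|f_\phi(z+\eta)-x-Fe\|^2\to0,\tag{15}$$

and $\langle g,e\rangle\ge\theta_0-o_P(1)$, with $\theta_0$ arbitrarily close to $\theta$. Indeed, (15) gives $\mathcal L=\|Fe-\nu g\|^2+\alpha(F-Z)^2+o_P(1)$.

### Case (a)

*The input.* Tile the grid with aligned $w\times w$ blocks, leaving out a fraction $O(w/\sqrt q)$ of the pixels. Reserve the first corner of each block, and let $d=w^2-1$ count its other pixels.

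Choose $0<\theta_0<\theta_1<\theta_2<\theta$. Draw $K=\lceil(1-\theta_1^2)^{-d/2}\rceil$ independent uniform codewords on the sphere of radius $\sqrt d$ in $\mathbb R^d$. For fixed $a\in(0,1)$, a codeword has cosine at least $a$ with a given vector with probability $(1-a^2)^{d/2+o(d)}$ [21].

In each block, let $e$ be the codeword most correlated with $g$, and set $e=0$ elsewhere. In any one block the cosine is at least $\theta_0$ with probability tending to one. Averaging over blocks gives $\langle g,e\rangle\ge\theta_0-o_P(1)$.

Let $z$ be $x+Ze$ plus a spike of height $w^{3/4}$ at each reserved corner. The spikes have vanishing energy per pixel.

*The network.* At pixel $i$, the network takes the largest input value in $i-\{0,\dots,w-1\}^2$ as the corner of its block. The presumed block lies within the receptive field. Let $u$ be the input on its $d$ unreserved pixels, and let $\xi$ range over the at most $m$ patterns of $x$ on such sets.

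Accept a codeword if its cosine with some $u-\xi$ is at least $\theta_2$. Let $e'$ be the first accepted codeword, or the first codeword if none is accepted. Let $\xi'$ be the pattern nearest to $u-Ze'$. Output the appropriate entry of $\xi'+Fe'$, or zero at the corner.

*The error.* By rotation invariance, each chosen codeword is uniform on the sphere and has sub-Gaussian coordinates. A pixel in a block therefore finds the wrong corner with probability $O(w^2e^{-cw^{3/2}})$. Outputs and targets are bounded by $1+Fw$, so these events and the omitted pixels contribute $o(1)$ to the mean squared error.

Now use the correct corner. The true codeword is accepted with probability tending to one, since its cosine with $Ze+\eta$ tends to $\theta$.

Fix distinct indices $j,j'$. If codeword $j$ is chosen, it beats all codewords other than $j'$. The latter event has probability $1/(K-1)$, and codeword $j'$ is independent of it and of the input generated by $j$. Summing over pairs and patterns, some wrong codeword is accepted with probability at most

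$$Km\,(1-\theta_2^2)^{d/2+o(d)}\to0.$$

When decoding fails, the squared error on the block is $O(d)$. When it succeeds, Lemma 4 bounds the expected contribution by $O(\log2m)=o(d)$. This proves (15).

### Case (b)

Take $e=g$ and $z=x+Zg$. Put $s^2=\sigma_q^2+Z^2$, and let $Q_j$ be the density of $\mathcal N(P_jx,s^2I)$.

Given a patch $u$, accept position $j$ if $\gamma_{P_jz}(u)>(q\log q)\,Q_j(u)$. Among the accepted positions, select the one with $P_jz$ nearest to $u$. Output $x_j+Fg_j$, with $g_j$ clipped at a slowly growing level, or output zero if no position is accepted. To obtain (15), it suffices to show that $u=P_i(z+\eta)$ leads to $j=i$ with probability tending to one, uniformly in $i$.

Put $I_0=\frac k2\log(s^2/\sigma_q^2)$. Since $Z>\tau$, we have $I_0\ge(1+\epsilon)\log q$ for some $\epsilon>0$. The log likelihood ratio at $j=i$ has mean $I_0$ and variance $kZ^2/s^2\le2I_0$. By Chebyshev's inequality, $i$ is accepted with probability tending to one.

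If the patches at $i$ and $j$ are disjoint, then $\mathbb E[\gamma_{P_jz}(u)\mid u]=Q_j(u)$. By Markov's inequality, some such $j$ is accepted with probability at most $1/\log q$.

At most $4k$ other positions remain. For each, the probability that $P_jz$ is at least as near to $u$ as $P_iz$ is at most

$$\mathbb E\exp\Big(-\frac{|P_iz-P_jz|^2}{8\sigma_q^2}\Big)\le\Big(1+\frac{Z^2}{4\sigma_q^2}\Big)^{-k/2}\le e^{-I_0/4}\le q^{-1/4}.$$

For the first inequality, order the patch coordinates along the direction $j-i$. Each successive difference then contains a new independent entry of $g$. Since $kq^{-1/4}\to0$, the proof is complete. ∎

## Appendix D: Proofs of Theorems 1 and 2

**Theorem 1(a).** Put $r=\sqrt\beta$. Then $\alpha=r^2/(1-r^2)$ and $\nu/\sigma_*=r/(1+r)$. The hypothesis on $\alpha$ is equivalent to $(1+\alpha)/N\ge1/(1+r)$. The bias–variance decomposition gives

$$\mathcal E\ge F^2+\alpha(F-Z)^2+\frac{1+\alpha}NV.\tag{16}$$

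We also have the identity

$$F^2+\alpha(F-Z)^2=\frac{F^2+r^2Z^2}{1+r}+\frac{r(F-rZ)^2}{1-r^2}.$$

Consequently,

$$\mathcal E\ge\frac{W^2+r^2Z^2}{1+r}\ge\frac{2\nu}{\sigma_*}ZW.$$

Since $\vartheta(Z)\le\kappa Z/\sigma_*$, Proposition 1 and (2) give (4).

Now take a deterministic network with risk $R(x)+o(1)$ at $z=x$, and note that $R(x)\le1$. For this state $\mathcal E=(1+\alpha)R(x)+o(1)$, and the last term of (2) is a centered Gaussian of variance $O(1/q)$. Comparing a minimizer with this state and using (4) proves (5).

**Theorem 1(b).** By (3), $\sigma_q^2/k\le\tau_q^2/(2\log q)$. Lemma 4 thus gives $R(x)\to0$ if either $\sigma$ or $\tau$ is finite.

For $\theta>0$ and $s=Z/\theta$, direct minimization gives

$$\min_{F\ge0}\big[\nu^2+F^2-2\nu\theta F+\alpha(F-Z)^2\big]=\nu^2-\theta^2\big(\nu^2-\beta(s-\nu)^2\big),\tag{17}$$

attained only at $F=\theta(\beta s+(1-\beta)\nu)$. This value is below $\nu^2$ exactly when $s<\sigma_*$.

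If $\sigma<\sigma_*$, use Proposition 2(a) with small $Z$. If $\tau<\sigma_*$, use Proposition 2(b) with $Z\in(\tau,\sigma_*)$. In both cases a minimizer has $\mathcal L\le\nu^2-\epsilon$ with high probability, for some $\epsilon>0$. The claim follows from $\|\hat x-x\|\ge\|n\|-\|\hat x-y\|\ge\|n\|-\sqrt{\mathcal L}$. ∎

**Theorem 2.** On $[0,\infty)^2$, define the continuous coercive function

$$H(W,Z)=\nu^2+W^2-2\nu\vartheta(Z)W+\alpha(W-Z)^2.$$

We first use (17), with $\theta=\vartheta(Z)$, to show that it has a unique minimum point.

In case (a), $s=\sqrt{\sigma^2+Z^2}$ and $\theta^2=1-\sigma^2/s^2$. The two factors of the product in the theorem are positive and strictly concave on $(\sigma,\sigma_*)$. Their product is strictly log-concave there, vanishes at the endpoints, and is negative beyond $\sigma_*$. It therefore has a unique maximizer.

In case (b), $s=\max\{\tau,Z\}$ and $\theta=\min\{1,Z/\tau\}$. The value (17) decreases strictly on $[0,\tau]$ and equals $\beta(Z-\nu)^2$ afterwards. Its unique minimum is at $Z=\max\{\tau,\nu\}$.

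In both cases the optimal $W^2$ is the limit stated in the theorem. Proposition 2 and continuity give $\inf\mathcal L\le\min H+o_P(1)$.

For a minimizer, the loss is bounded, so $F$, $Z$ and $V$ are bounded with high probability. Put $Z'=\max\{Z,W\}$. Then $|F-Z|\ge Z'-W$ and $\vartheta(Z)\le\vartheta(Z')$. Proposition 1, (2) and (16) give

$$\mathcal L\ge H(W,Z')+\Big(\frac{1+\alpha}N-1\Big)V-o_P(1).$$

The coefficient of $V$ is positive. Hence $V\to0$, and $(W,Z')$ tends to the minimum point of $H$. Since $F^2=W^2-V$, the theorem follows. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

Let $\psi\in\mathcal G$, the family of Lemma 3, and put $v(u)=f_\psi(u)-x$. We write $v$ for $v(z+\eta)$. Given $\epsilon>0$, apply Lemma 2 with $D=1$ to

$$\Phi(u)=\frac{\epsilon}{\nu^2}\,n^TAv(u)-\frac{\epsilon^2}{2\nu^2}|Av(u)|^2.$$

With high probability, all $\psi\in\mathcal G$ and all $z$ satisfy

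$$2\langle n,A(\hat x-x)\rangle\le\epsilon\,\mathbb E_\eta\|Av\|^2+\frac{\nu^2}\epsilon\Big(\frac{Z^2}{\sigma_q^2}+q^{-c}\Big).\tag{18}$$

This holds for any $A$ independent of $n$, and it is trivial if $\nu=0$.

**Theorem 3(a).** Put $h=z-x$ and $U=\|A(\hat x-x)\|^2+\|\hat x-z\|^2+V$. Since $A$ is a contraction, both $\mathbb E_\eta\|Av\|^2$ and $\mathbb E_\eta\|v-h\|^2$ are at most $U$. Also $\mathcal E\ge aU$, where $a=\min\{1,\alpha/N\}$.

Let $t_\omega$ be $|(\Psi v)_\omega|^2$, truncated at $4\rho^2$ if $\delta_\omega<1$. Put $\Theta(v)=q^{-1}\sum_\omega t_\omega$. By (6), we can fix $\lambda$ so large that

$$\chi:=-\frac1{4\rho^2}\log\big(1-\delta+\delta e^{-4\rho^2\lambda}\big)>\frac1{2\sigma_0^2}.$$

We have $\chi\le\lambda$. By log-convexity, $1-\delta+\delta e^{-\lambda t}\le e^{-\chi t}$ on $[0,4\rho^2]$. Independence of the mask entries then gives

$$\mathbb E_A\exp\big(q\chi\Theta(v)-q\lambda\|Av\|^2\big)\le1$$

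for every fixed $v$. By Lemma 2, with high probability all $\psi\in\mathcal G$ and all $z$ satisfy

$$\chi\,\mathbb E_\eta\Theta(v)\le\lambda U+\frac{Z^2}{2\sigma_0^2}+o(1).$$

For admissible $z$, we have $|(\Psi h)_\omega|\le2\rho$ wherever truncation occurs. Thus $|(\Psi h)_\omega|\le\sqrt{t_\omega}+|(\Psi(v-h))_\omega|$ for every $\omega$, and

$$Z\le\sqrt{\mathbb E_\eta\Theta(v)}+\sqrt U\le\frac Z{\sqrt{2\chi\sigma_0^2}}+\big(1+\sqrt{\lambda/\chi}\big)\sqrt U+o(1).$$

It follows that $Z^2\le C_1U+o(1)$. Taking $\epsilon=a/4$ in (18) and $C$ large also gives $2\langle n,A(\hat x-x)\rangle\le aU/2+o(1)$.

By Lemma 3, these last two inequalities extend to all admissible states. Hence $\mathcal L-\|n\|^2\ge aU/2-o(1)$ by (2). Since $F\le Z+\sqrt U$, we obtain (7). The bound for minimizers follows by comparison with a deterministic oracle state, as in Appendix D.

**Theorem 3(b).** Fix a large integer $t$, and consider the translates of $\{(j,j^2):1\le j\le t\}$. For large $q$, two distinct translates share at most one pixel. Call a translate *hidden* if none of its pixels is sampled. This has probability $\pi=(1-\delta)^t$. Set $z=1$ on hidden translates and $z=-1$ elsewhere, so that $Az=y$.

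Choose $a\in(0,1)$ with $2(1-a)^2>\sigma^2\log\frac1{1-\delta}$. The network declares a translate hidden if the average of its input there exceeds $1-a$. It outputs $1$ on the declared translates and $-1$ elsewhere. This rule fits in the receptive field for large $q$.

For $t\ge2/a$, a given translate can be misclassified in three ways.

- It is hidden and is missed. This has probability at most $\pi e^{-ta^2/(2\sigma_q^2)}$.
- It meets two other hidden translates. This has probability at most $t^4\pi^2/(1-\delta)$.
- It has at most one pixel with $z=1$ and is declared hidden. This has probability at most $e^{-2t(1-a)^2/\sigma_q^2}$.

Letting first $q$ and then $t$ tend to infinity, each probability is $o(\pi)$. A pixel is therefore wrong with probability $o(t\pi)$, while it has $z=1$ with probability $(1-o(1))t\pi$.

For fixed $t$, the law of large numbers applies because the dependence has finite range. Thus $\|z-x\|^2=(4-o(1))t\pi$ and $\mathbb E_\eta\|f_\phi(z+\eta)-z\|^2=o(t\pi)$. The latter quantity bounds both $\|\hat x-z\|^2$ and $\mathcal L/(1+\alpha)$. A sufficiently large fixed $t$ proves the claim. ∎

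**Corollary 1.** Let $\ell$ be the largest power of two not exceeding $w$. Fill the aligned $\ell\times\ell$ blocks independently, each with a uniformly chosen row of a Hadamard matrix of order $\ell^2$, multiplied by a random sign. Then $\mathbb Ex=0$ and $\mathbb Exx^T=I$.

A patch meets a bounded number of blocks, so $m=k^{O(1)}$ for every realization. Theorem 3(a) and Lemma 4 give the first claim. For the second, condition on $(A,K,b)$. The mean squared error is at least

$$q^{-1}\operatorname{tr}\big[(KA-I)^T(KA-I)\big]\ge1-\operatorname{rank}(A)/q,$$

whose expectation is $1-\delta$. ∎

## Appendix F: Proof of Theorem 4

For $\psi\in\mathcal G$ and $1\le J\le q$, put $v_J=J^{-1}\sum_{j\le J}f_\psi(u_j)-x$. Call $(u_1,\dots,u_J)$ *bad* if $\big|\|Av_J\|^2-\|v_J\|^2\big|>\frac12\|v_J\|^2$.

Let $Q_J=\mathcal N(x,\sigma_q^2I)^{\otimes J}$ and $P_J=\mathcal N(z,\sigma_q^2I)^{\otimes J}$. We have $\log(q|\mathcal G|)=o(\delta q)$. By (8), Markov's inequality and a union bound, with high probability $Q_J(\text{bad})\le e^{-\delta q/2}$ for all $\psi$ and $J$. If $JZ^2\le\delta\sigma_q^2/4$, the Cauchy–Schwarz inequality then gives

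$$P_J(\text{bad})\le\big(Q_J(\text{bad})\,e^{JqZ^2/\sigma_q^2}\big)^{1/2}\le e^{-\delta q/8}.$$

Both $\|v_J\|$ and $\|Av_J\|$ are at most $q^{o(1)}$. Omitting additive errors $O(q^{-c})$ from now on, we obtain

$$\tfrac12(F^2+V/J)\le\mathbb E_{P_J}\|Av_J\|^2\le\tfrac32(F^2+V/J).\tag{19}$$

Take $J=\min\{q,\lfloor\delta\sigma_q^2/(4Z^2)\rfloor\}$, with $J=q$ if $Z=0$. Since $Z\le2$, a large $C$ ensures $J\ge12$ and $1/J\le8Z^2/(\delta\sigma_q^2)+1/q$. Using (19) for this $J$ and for one copy,

$$\|A(\hat x-x)\|^2\ge\mathbb E\|Av_J\|^2-\frac1J\mathbb E\|Av_1\|^2\ge\frac38F^2-\frac{12VZ^2}{\delta\sigma_q^2}.\tag{20}$$

Next put $a=\min\{1/12,\alpha/2\}$, and take $\epsilon=a/N$ in (18). With (19), this gives

$$2\langle n,A(\hat x-x)\rangle\le\frac18F^2+\frac{\alpha V}N+\frac{Z^2}{aC}.\tag{21}$$

By Lemma 3, (20) and (21) extend to all admissible states.

If $N\mathcal L\le\delta\sigma_q^2/C$, then $V\le N\mathcal L/\alpha\le\delta\sigma_q^2/(\alpha C)$. Moreover, $\mathcal E\ge\|A(\hat x-x)\|^2+\alpha(F-Z)^2+\alpha V/N$. Substituting (20) and (21) into (2) yields

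$$\mathcal L-\|n\|^2\ge\frac14F^2+\alpha(F-Z)^2-\frac1C\Big(\frac{12}\alpha+\frac1a\Big)Z^2.$$

Since $Z^2\le2F^2+2(F-Z)^2$, the right side is at least $F^2/8$ for large $C=C(\alpha)$. This is the first claim.

For the second, take $z=x$ and a deterministic admissible network with risk at most $R(x)+1/q$. The proof of (19) applies to this network with $J=N$, and gives $\mathcal E\le(\frac32+\alpha)R(x)$. Given $A$, the last term of (2) is a centered Gaussian of variance at most $q^{-1+o(1)}$. This proves the claim. ∎

## References

[1] S. Liang, E. Bell, Q. Qu, R. Wang, and S. Ravishankar, "Analysis of deep image prior and exploiting self-guidance for image reconstruction," arXiv:2402.04097, 2024.

[2] D. Ulyanov, A. Vedaldi, and V. Lempitsky, "Deep image prior," in *CVPR*, 2018.

[3] R. Heckel and P. Hand, "Deep decoder: Concise image representations from untrained non-convolutional networks," in *ICLR*, 2019.

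[4] G. Jagatap and C. Hegde, "Algorithmic guarantees for inverse imaging with untrained network priors," in *NeurIPS*, 2019.

[5] R. Heckel and M. Soltanolkotabi, "Denoising and regularization via exploiting the structural bias of convolutional generators," in *ICLR*, 2020.

[6] R. Heckel and M. Soltanolkotabi, "Compressive sensing with un-trained neural networks: Gradient descent finds the smoothest approximation," arXiv:2005.03991, 2020.

[7] T. Jahn and B. Jin, "Early stopping of untrained convolutional neural networks," arXiv:2402.04610, 2024.

[8] C. Huang, C.-H. Huang, I. R. Alkhouri, and R. Wang, "A principled self-referenced early stopping approach for deep image prior," arXiv:2605.25299, 2026.

[9] I. Alkhouri, E. Bell, A. Ghosh, S. Liang, R. Wang, and S. Ravishankar, "Understanding untrained deep models for inverse problems: Algorithms and theory," arXiv:2502.18612, 2025.

[10] S. Arridge, R. Barbano, A. Denker, and Z. Kereta, "Deep image prior for computed tomography reconstruction," arXiv:2602.14709, 2026.

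[11] A. Zafari, X. Chen, and S. Jalali, "Zero-shot denoising via neural compression: Theoretical and algorithmic framework," arXiv:2506.12693, 2025.

[12] S. Jalali and H. V. Poor, "Universal compressed sensing for almost lossless recovery," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] C. A. Metzler, A. Maleki, and R. G. Baraniuk, "From denoising to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[15] M. Kamb and S. Ganguli, "An analytic theory of creativity in convolutional diffusion models," in *ICML*, 2025.

[16] M. H. Nguyen, Q. B. Do, E. Pauwels, and P. Weiss, "An analytic theory of convolutional neural network inverse problems solvers," arXiv:2601.10334, 2026.

[17] G. Biroli, T. Bonnaire, V. de Bortoli, and M. Mézard, "Dynamical regimes of diffusion models," *Nature Communications*, vol. 15, 2024.

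[18] H. Hunt, M. Kamb, and S. Ganguli, "An exact information theory of generalization phase transitions in Bayesian diffusion models," arXiv:2607.08041, 2026.

[19] O. Catoni and I. Giulini, "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression," arXiv:1712.02747, 2017.

[20] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[21] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[22] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[23] P. Grover and A. Sahai, "Witsenhausen's counterexample as assisted interference suppression," *Int. J. Syst. Control Commun.*, vol. 2, 2010.

[24] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, 1991.

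[25] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011.

[26] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
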